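# Van Hove singularities of graphs with two-colourable square loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 4-regular graphs whose edges are partitioned into squares, assuming that the squares can be given two colours so that touching squares differ. For finite and periodic graphs of this kind, and for their limits, we prove that the spectral density is unbounded at the band centre. The square lattice minimizes every moment ∫|λ|⁻ˢ dμ with 0 < s < 1. At resolution η the density at the centre is at least of order √ln(1/η), and this order is attained. For graphs that are periodic under a group of complex matrices, the integrated density has exactly four possible behaviours: a logarithmic singularity, the exponent 1/3, the exponent 1/2, or a flat band. For arbitrary groups the same list holds with 1/3 replaced by the bounds 1/5 and 1/3. Without periodicity, every exponent in (0, 1/2) occurs.

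---

Divergences of the spectral density enhance the response of a system to interactions and other perturbations. In a crystal, Van Hove traced them to critical points of the dispersion relation [1], and the power laws produced by degenerate critical points are now an active subject [2]. This explanation needs a Bloch momentum, which a general network does not have.

Metz, Neri and Bollé [3] found a divergence $\rho(\lambda)\sim|\lambda|^{-1/3}$ in the Husimi graph with two squares at each vertex. That graph is a tree of loops, yet its spectrum resembles that of the square lattice, which diverges logarithmically at the same point. They suggested that such singularities come from the local neighbourhoods rather than from the dimension.

The cavity method has since been applied to other tree-like arrangements of loops [4], but it gives no bound that holds for all ways of joining them. A local mechanism is known for flat bands, which are forced in line graphs [5]. For operators that are periodic under a group, the exponent of the density is a Novikov–Shubin invariant [6], and for general groups and operators no power-law upper bound holds [7]. To our knowledge, the suggestion of [3] has not been proved in any form that allows the loops to be joined in a way that is neither tree-like nor crystalline.

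In this letter we determine how far it holds when the squares are two-colourable. The loops always force a singularity, and Theorems 1 and 2 give sharp lower bounds on its strength. Its form depends on the large-scale geometry, and Theorem 3 classifies the possibilities for periodic graphs. The two examples compared in [3] turn out to be the extremes among periodic graphs whose diagonals neither close nor run parallel. Theorem 4 shows that no finite neighbourhood fixes the form, and that neither the colouring nor the periodicity can be dropped.

### Checkerboard graphs

A *square graph* is a 4-regular graph whose edges are partitioned into 4-cycles, called squares. Each vertex lies in two squares. We assume neither connectedness nor a tree-like structure. The graph is *checkerboard* if the squares have two colours, which differ at every vertex. The infinite Husimi tree of [3] is checkerboard, and so is the square lattice with every other plaquette taken as a square.

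A checkerboard graph is *periodic* under a group $\Gamma$ of automorphisms if $\Gamma$ preserves the colours and permutes the squares freely, with finitely many orbits. It then acts freely on the vertices too. Finite graphs are periodic under the trivial group.

For a bounded operator $T$ commuting with $\Gamma$, let $\tau(T)$ be the average of its diagonal entries over the orbits. This is a faithful trace. The spectrum $\mu$ of the adjacency matrix $J$ is defined by $\int f\,d\mu=\tau(f(J))$. A *checkerboard spectrum* is such a measure or a weak limit of such measures. We write

$$F(\epsilon)=\mu([-\epsilon,\epsilon]),\qquad \rho_\eta(0)=\frac1\pi\int\frac{\eta\,d\mu(\lambda)}{\lambda^2+\eta^2}.$$

Exponents are always meant in the integrated sense: exponent $\alpha$ means $F(\epsilon)\asymp\epsilon^{1-\alpha}$ as $\epsilon\to0$. The symbols $\lesssim$ and $\asymp$ hide positive constants, which in Theorem 3 may depend on the graph.

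For the square lattice, $|\lambda|$ is distributed as $|1-z||1-w|$, with $z,w$ independent and uniform on the unit circle. Its integrated density is $F_\square(\epsilon)\sim\pi^{-2}\epsilon\ln(1/\epsilon)$.

This factorization has an analogue in every square graph. A *diagonal* is a path that steps from a vertex to the opposite corner of a square, continues in the other square at that corner, and so on in both directions. Each square is crossed by two steps. No element of $\Gamma$ reverses a diagonal, since it would fix a vertex or a square. We can therefore orient the diagonals invariantly.

Let $a$ be the permutation of steps that sends each step to the next, let $\sigma$ exchange the two steps of each square, and put $b=\sigma a\sigma$. Label each vertex by the step that ends at it, so that vertex $x$ is an endpoint of the steps $x$ and $ax$. Two vertices are adjacent when they are endpoints of different steps of one square. Hence

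$$J=(1+a)^*\sigma(1+a)=a^{-1}(1+a)(1+b)\sigma .$$

The colouring, viewed as a diagonal matrix of signs, anticommutes with $a$ and $b$. In a checkerboard graph, $|\lambda|$ is therefore distributed as the singular values of

$$B=(1-a)(1-b).\tag{1}$$

Since $a$ and $b$ are permutations, every word in them has nonnegative trace.

Conversely, let $a_1,a_2$ be fixed-point-free permutations of a set, with $a_1x\ne a_2^{\pm1}x$ for all $x$. Take one square for each element, and let the diagonals follow the cycles of $a_1$ and of $a_2$. In the resulting square graph $G(a_1,a_2)$, $|\lambda|$ is distributed as the singular values of $(1+a_1)(1+a_2)$. If both permutations exchange two colour classes, the graph is checkerboard and the signs may be reversed as in (1).

We use standard facts about traces [6, 8]. The norms $\|T\|_r=\tau(|T|^r)^{1/r}$ obey Hölder's inequality. The rank $\operatorname{rk}T$ is the trace of the projection onto $(\ker T)^\perp$. It is subadditive and does not increase under multiplication. The distribution function $F_T(\epsilon)=\tau(1_{[0,\epsilon]}(|T|))$ equals $F_{T^*}(\epsilon)$, and the min–max principle gives

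$$F_T(\epsilon)\le F_{UTV}(\|U\|\|V\|\epsilon),\qquad F_{ST}(\epsilon)\le F_S(\sqrt\epsilon)+F_T(\sqrt\epsilon),\qquad |F_S-F_T|\le\operatorname{rk}(S-T).\tag{2}$$

### The square lattice is least singular

**Theorem 1.** *For every checkerboard spectrum and every $0<s<1$,*

$$\int|\lambda|^{-s}d\mu\ \ge\ I_s^2,\qquad I_s=\int_0^{2\pi}|1-e^{i\theta}|^{-s}\frac{d\theta}{2\pi}.\tag{3}$$

*Consequently*

$$\limsup_{\epsilon\to0}\frac{F(\epsilon)}{\epsilon\ln(1/\epsilon)}\ \ge\ \frac1{\pi^2}.$$

*The square lattice attains both bounds.*

*Proof.* Take a periodic graph first. Left multiplication by $a$ and right multiplication by $b$ are commuting unitaries for the norm $\|\cdot\|_2$. So there is a probability measure $\nu$ on the torus with

$$\tau(f_1(a)f_2(b))=\int f_1(z)f_2(w)\,d\nu .$$

The Golden–Thompson inequality $\tau(e^{S+T})\le\tau(e^Se^T)$ holds for bounded self-adjoint operators in this setting [9]. Together with $\ln u=\int_0^\infty(e^{-t}-e^{-tu})\,dt/t$, it gives, for positive continuous $f_1,f_2$,

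$$\tau\ln\big(f_1(a)+f_2(b)\big)\ge\int\ln\big(f_1(z)+f_2(w)\big)\,d\nu.\tag{4}$$

Fix $\kappa>0$ and put $x(z)=(|1-z|^2+\kappa)^{1/2}$, $X=x(a)$ and $Y=x(b)$. The determinant $\exp\tau\ln|T|$ is multiplicative on invertible operators [10], and $|XY|^2=YX^2Y$. Therefore

$$\tau\ln\big(1+\eta^2|XY|^{-2}\big)=\tau\ln\big(X^2+\eta^2Y^{-2}\big)-\tau\ln X^2 .$$

We have $B=UXYV$ with contractions $U,V$, so $F\ge F_{XY}$ by (2). Also $|XY|\ge\kappa$. Applying (4) yields

$$\int\ln\Big(1+\frac{\eta^2}{\max(|\lambda|,\kappa)^2}\Big)d\mu\ \ge\ \int\ln\Big(1+\frac{\eta^2}{x(z)^2x(w)^2}\Big)d\nu.\tag{5}$$

The integral of $\ln(1+\eta^2/u^2)$ against $\eta^{-1-s}d\eta$ on $(0,\infty)$ is a positive constant times $u^{-s}$. Integrating (5) in this way gives an inequality of Araki–Lieb–Thirring type [11]:

$$\int\max(|\lambda|,\kappa)^{-s}d\mu\ \ge\ \tau(X^{-s}Y^{-s}).$$

By the binomial series, $x(z)^{-s}=(2+\kappa-z-z^{-1})^{-s/2}$ has summable Fourier coefficients $c_m\ge0$. Hence

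$$\tau(X^{-s}Y^{-s})=\sum_{m,n}c_mc_n\,\tau(a^mb^n)\ge c_0^2 .$$

The function $\max(|\lambda|,\kappa)^{-s}$ is bounded and continuous, so this bound passes to weak limits. Letting $\kappa\to0$ proves (3).

If $F(\epsilon)\le C\epsilon\ln(1/\epsilon)$ for all small $\epsilon$, the left side of (3) is at most $C(1-s)^{-2}+O(1)$ as $s\to1$. Since $I_s\sim1/(\pi(1-s))$, we get $C\ge\pi^{-2}$. ∎

### Spectra at finite resolution

Theorem 1 averages over scales. At a prescribed scale the square lattice can be beaten, but the density still diverges uniformly over all graphs.

**Theorem 2.** *Every checkerboard spectrum satisfies*

$$\rho_\eta(0)\ge\tfrac1{340}\sqrt{\ln(1/\eta)}\qquad(0<\eta<1).$$

*There is an absolute constant $C$ such that, for every sufficiently small $\eta$, some finite checkerboard graph has $\rho_\eta(0)\le C\sqrt{\ln(1/\eta)}$.*

The proof adapts Roth's use of dyadic rectangles of equal area in discrepancy theory, and the example is a lattice of the kind that shows Roth's bound to be sharp [12]. Since $a$ and $b$ need not commute, we require a substitute for Fourier analysis.

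**Lemma 1.** *For a periodic checkerboard graph and $\epsilon>0$, there is an operator $E$ with*

$$\|E\|\le1/\epsilon,\qquad \|E\|_2^2=\int_{|\lambda|>\epsilon}\lambda^{-2}d\mu ,$$

*that has the following property. For all polynomials $f_1,f_2$ and $W=f_2(b)f_1(a)$, there is a projection $\Pi$ with $\tau(\Pi)\le F(\epsilon)$ and*

$$W(1-\Pi)=f_2(b)(1-b)\,E\,(1-a)f_1(a)\,(1-\Pi).\tag{6}$$

*Proof.* Let $P=1_{[0,\epsilon^2]}(BB^*)$ and $E=B^*(BB^*)^{-1}(1-P)$, with the inverse taken on the range of $1-P$. Then $\tau(P)=F(\epsilon)$ and $BE=1-P$, and $E$ has the stated norms.

Put $K=1-(1-b)E(1-a)$, and let $P_0$ project onto $\ker(1-a)=\ker(1-a)^*$. Since $P_0\le P$,

$$(1-a)K=P(1-a)=(P-P_0)(1-a).$$

Thus $\operatorname{rk}K\le\tau(P_0)+\operatorname{rk}((1-a)K)\le\tau(P)$. Take $\Pi$ to be the projection onto $(\ker Kf_1(a))^\perp$. ∎

We apply the lemma to $D_L(z)=L^{-1}\sum_{j=0}^{L-1}z^j$, which satisfies $|D_L|\le1$ and $|(1-z)D_L|\le2/L$ on the circle.

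*Proof of Theorem 2.* The quantity $\rho_\eta(0)$ is continuous under weak limits, so it suffices to treat periodic graphs. Use Lemma 1 with $\epsilon=\eta$. For an integer $r\geq 0$ and $0\le j\le r$, set

$$W_j=D_{2^j}(b)^2\,D_{2^{r-j}}(a)^2 .$$

This is a convex combination of fewer than $2^{r+2}$ permutations. Hence $\|W_j\|\le1$ and, because cross terms have nonnegative trace, $\|W_j\|_2^2\ge2^{-r-2}$.

Let $\psi_L(z)=L(1-z)D_L(z)^2$. Splitting $W_j=W_j\Pi+W_j(1-\Pi)$ and using (6),

$$2^{-r-2}\le F(\eta)+4^{-r}\,\|\psi_{2^j}(b)\,E\,\psi_{2^{r-j}}(a)\|_2^2 .$$

With $y=L|1-z|$ we have $|\psi_L|\le\min(y,4/y)$. Thus $|\psi_L|\le2$ and $\sum_j|\psi_{2^j}|^2\le32/3$. Averaging over $j$ gives

$$2^{-r-2}\le F(\eta)+\frac{43}{(r+1)4^r}\,\|E\|_2^2 .$$

Choose the least $r$ with $(r+1)4^r\eta^2\ge43$. The right side is then at most

$$\int\min(1,\eta^2/\lambda^2)\,d\mu\le2\pi\eta\,\rho_\eta(0).$$

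Minimality gives $2^{-r}>\eta\sqrt{r/172}$, so $\rho_\eta(0)\ge\sqrt r/(8\pi\sqrt{172})$. Finally $8^r\ge\eta^{-2}$, which yields the stated constant.

For the example, let $n\ge8$ be an even Fibonacci number and $q$ the preceding one, which is odd. On $\mathbb Z_n$, coloured by parity, take $a_1x=x+1$ and $a_2x=x+q$. The singular values are

$$|1-e^{2\pi ik/n}|\,|1-e^{2\pi il/n}|\ \ge\ 16|kl|/n^2,$$

where $l\equiv qk \pmod n$ and $-n/2<k,l\le n/2$.

The partial quotients of $q/n$ are at most 2. The best-approximation property of continued fractions therefore gives $|kl|\ge n/4$ whenever $l\equiv qk$ and $0<|k|<n$. Applied to differences, this shows that an axis-parallel rectangle of area less than $n/4$ contains at most one of our points.

So the box $2^i\le|k|<2^{i+1}$, $2^j\le|l|<2^{j+1}$ is empty unless $2^{i+j}>n/16$, and it contains $O(2^{i+j}/n)$ points. Summing over boxes gives $\sum_{k\ne0}(kl)^{-2}\lesssim n^{-2}\ln n$, and hence

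$$\rho_\eta(0)\lesssim\frac1{n\eta}+\eta\,n\ln n .$$

Consecutive even Fibonacci numbers have bounded ratio, so we may take $n\asymp\eta^{-1}(\ln(1/\eta))^{-1/2}$. ∎

### Spectra of periodic checkerboard graphs

Suppose that no diagonal is closed. Each diagonal is then shifted along itself by an element of $\Gamma$ of infinite order, its translation. We compare the translations of the two diagonals that cross in a square. The square is *parallel* if they have a common nontrivial power, *flat* if some of their powers generate $\mathbb Z^2$, and *curved* if no nonzero powers of them commute. Exactly one of these holds.

**Theorem 3.** *Let a checkerboard graph be periodic under a group $\Gamma$.*

*(a) If some diagonal is closed, then $\mu(\{0\})>0$.*

*If no diagonal is closed, there are three cases.*

*(b) If some square is parallel, then $F(\epsilon)\asymp\epsilon^{1/2}$.*

*(c) If no square is parallel and some square is curved, then $\epsilon^{4/5}\lesssim F(\epsilon)\lesssim\epsilon^{2/3}$. If moreover $\Gamma$ embeds in some $GL_d(\mathbb C)$, then $F(\epsilon)\asymp\epsilon^{2/3}$.*

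*(d) If all squares are flat, then $F(\epsilon)\asymp\epsilon\ln(1/\epsilon)$.*

In particular, no periodic checkerboard graph has an exponent in $(0,1/5)$, $(1/3,1/2)$ or $(1/2,1)$. Case (c) rests on a count of the quadrilaterals formed by diagonals.

**Lemma 2.** *Let $g,h$ be elements of a group such that no nonzero powers of them commute. Let $Q(L,M)$ be the number of integer solutions of*

$$g^mh^n=h^{n'}g^{m'},\qquad |m|,|m'|\le L,\quad |n|,|n'|\le2M.\tag{7}$$

*Then $Q(L,M)\le(2L+1)^2+12M$. If $g,h\in GL_d(\mathbb C)$, then for some $r\ge1$ the pair $g^r,h^r$ has $Q(L,L)=O(L)$.*

*Proof.* Both elements have infinite order and they have no common nontrivial power. So $(m,n)$ determines $(m',n')$ in (7).

Consider the cyclic group $\Lambda_m=\{(n,n'):g^mh^ng^{-m}=h^{n'}\}$. The integers $m$ with $\Lambda_m\ne0$ form a subgroup $m_0\mathbb Z$, on which $\Delta(m)=n'/n$ is a homomorphism to $\mathbb Q^*$. It is injective, because $\Delta(m)=1$ means that $g^m$ commutes with a nonzero power of $h$.

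If $m_0\ne0$, then $\Delta(m_0)\ne\pm1$. Hence every nonzero element of $\Lambda_{jm_0}$ has a coordinate of size at least $2^{|j|}$. If $m_0=0$, we use only $j=0$, for which this is also true.

Two distinct solutions of (7) with the same $(m,m')$ differ by a nonzero element of $\Lambda_m\cap\Lambda_{m'}$. This forces $\Delta(m)=\Delta(m')$, so $m=m'=jm_0$. Such a pair has at most $1+4M2^{-|j|}$ solutions, and every other pair has at most one. Summing proves the first bound. It also gives

$$Q(L,M)\le2L+1+12M\quad\text{if all solutions have } m=m'.\tag{8}$$

For matrices we use Skolem's $q$-adic method. By Cassels' theorem, a finitely generated subring of $\mathbb C$ embeds in the $q$-adic integers for infinitely many primes $q$ [13]. Apply this to the entries of $g^{\pm1},h^{\pm1}$, with $q$ odd. After passing to powers we have $g,h\equiv1\pmod q$. Then $g=e^X$ and $h=e^Y$, with $X,Y\equiv0\pmod q$ and $[X,Y]\ne0$.

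Suppose first that $X,Y,[X,Y]$ are linearly independent. For $q$-adically small $s,t,s',t'$, the Baker–Campbell–Hausdorff formula turns $e^{sX}e^{tY}=e^{t'Y}e^{s'X}$ into

$$sX+tY+st\big(\tfrac12[X,Y]+o(1)\big)=s'X+t'Y-s't'\big(\tfrac12[X,Y]+o(1)\big).$$

The component along $[X,Y]$ gives $s't'=-st(1+o(1))$. The components along $X$ and $Y$ then give $s'-s=O(st)$ and $t'-t=O(st)$, so $s't'=st(1+o(1))$. Hence $st=0$. After replacing $g,h$ by their $q^j$-th powers with $j$ large, all solutions of (7) have $mn=0$, and $Q(L,L)=O(L)$.

Otherwise $X,Y$ span a Lie algebra with a basis $U,V$ such that $[U,V]=V$. Conjugation by $g$ and by $h$ acts on the line $U+\mathbb Q_qV$ by affine maps. Their multipliers $u,v$ are the exponentials of the $U$-components of $X,Y$. They are congruent to 1 modulo $q$, so each is either 1 or of infinite order, and they are not both 1.

If $v=1$, comparing multipliers in (7) gives $m=m'$, and (8) applies. The case $u=1$ is symmetric.

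If $u,v\ne1$, the fixed points of the two maps are multiples of $X$ and of $Y$, so they are distinct. Choose an affine coordinate in which they are 0 and 1. Evaluating (7) at 0 gives

$$u^m-u^mv^n+v^{n'}=1 .$$

In a finitely generated multiplicative group in characteristic zero, $y_1+y_2+y_3=1$ has only finitely many solutions without a vanishing subsum [14]. A vanishing subsum makes one term equal to 1. The middle term is congruent to $-1$ modulo $q$, so this happens only when $m=0$ or $n=0$. Again $Q(L,L)=O(L)$. ∎

*Proof of Theorem 3.* A closed diagonal gives a nonzero vector in $\ker(1-a)\subset\ker B^*$, which proves (a). Assume from now on that no diagonal is closed.

Choose $p$ such that $a^p$ and $b^p$ preserve each $\Gamma$-orbit $O$ of steps, and write $g,h$ for their restrictions to $O$. Identifying $O$ with $\Gamma$, these are right multiplications by translations of two crossing diagonals. The group they generate acts freely on $O$ and embeds in $\Gamma$. In the normalized trace $\tau_O$ on $O$, a word in $g,h$ has trace 1 if it is the identity and 0 otherwise. In particular, the spectral measures of $g$ and $h$ are uniform on the circle. We may replace $p$ by any multiple, so we assume that $g,h$ commute on flat orbits.

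*Upper bounds.* Put $B_O=(1-g)(1-h)$. Since $p^2D_p(a)BD_p(b)=\bigoplus_OB_O$, (2) gives

$$F(\epsilon)\le\max_O F_{B_O}(p^2\epsilon).$$

By (2) again, $F_{B_O}(\epsilon)\lesssim\sqrt\epsilon$ on every orbit. On a flat orbit, $F_{B_O}=F_\square$. This proves the upper bounds in (b) and (d).

On an orbit that is not parallel, $\tau_O(g^mh^n)=0$ unless $m=n=0$. So the trace of a function of $g$ times a function of $h$ factorizes. Let $\phi(z)=(1-z)^{-1}$ for $|1-z|>t$ and $\phi=0$ elsewhere, and put $T=\phi(h)\phi(g)$. Then $\|T\|_2^2\lesssim t^{-2}$ and $\operatorname{rk}(TB_O-1)\lesssim t$.

Let $P$ project onto the intersection of $\ker(TB_O-1)$ with the spectral subspace $|B_O|\le\epsilon$. Since $P=TB_OP$,

$$F_{B_O}(\epsilon)-O(t)\le\tau_O(P)\le\epsilon^2\|T\|_2^2\lesssim\epsilon^2/t^2 .$$

Taking $t=\epsilon^{2/3}$ proves the upper bound in (c).

*Lower bound in (b).* For $W=D_M(b)D_L(a)$ and any $Z$, Lemma 1 and Hölder's inequality give

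$$|\tau(Z^*W)|\le\|Z\|_4\,\|W\|_2\,F(\epsilon)^{1/4}+\frac{4\|Z\|_1}{LM\epsilon}.\tag{9}$$

Take $M=L$ and $Z=W$. We have

$$\|W\|_2^2=L^{-4}\sum_{|m|,|n|<L}(L-|m|)(L-|n|)\,\tau(a^mb^n).$$

A parallel square makes $\tau(a^mb^n)$ bounded below on all multiples of some nonzero vector $(m,n)$. Hence $\|W\|_2^2\gtrsim1/L$.

On the other hand, $\|W\|\le1$ and $\|W\|_1\le\|D_L(b)\|_2\|D_L(a)\|_2=1/L$. So $\|W\|_2^2$ and $\|W\|_4^4$ are at most $1/L$, and (9) becomes

$$1\lesssim\big(LF(\epsilon)\big)^{1/4}+\frac1{L^2\epsilon}.$$

Taking $L$ to be a large constant times $\epsilon^{-1/2}$ gives $F(\epsilon)\gtrsim\epsilon^{1/2}$.

*Lower bound in (c).* Take $W=D_{2pM}(b)D_{pL}(a)$. Let $Z=D_M(h)^2D_L(g)$ on a curved orbit, and $Z=0$ on the others. We need four estimates.

1. We have $W=D_p(b)\,D_{2M}(b^p)D_L(a^p)\,D_p(a)$. No orbit is parallel, so $\|W\|_2\le(LM)^{-1/2}$.

2. Each monomial of $Z$ is the restriction of a monomial of $W$ with coefficient $1/(2p^2LM)$. The coefficients of $Z$ sum to 1, and all matrix entries are nonnegative. Hence $\tau(Z^*W)\gtrsim1/(LM)$.

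3. By Cauchy–Schwarz, $\|Z\|_1\le\|D_M(h)\|_2\,\|D_M(h)D_L(g)\|_2\le M^{-1}L^{-1/2}$.

4. The Fourier coefficients of $|D_L|^2$ and $|D_M|^4$ are at most $1/L$ and $1/M$. Expanding $\tau_O\big((|D_L(g)|^2|D_M(h)|^4)^2\big)$ gives $\|Z\|_4^4\le Q(L,M)/(LM)^2$.

Inserting these in (9), with the lengths $pL$ and $2pM$, we obtain

$$1\lesssim\big(Q(L,M)F(\epsilon)\big)^{1/4}+\frac1{\epsilon M\sqrt L}.$$

Thus $F(\epsilon)\gtrsim1/Q(L,M)$ once $\epsilon M\sqrt L$ exceeds a large constant. For a general group take $M=L^2$ and $L\asymp\epsilon^{-2/5}$. Lemma 2 gives $F(\epsilon)\gtrsim\epsilon^{4/5}$. For a matrix group replace $p$ by $rp$, with $r$ from Lemma 2, and take $M=L\asymp\epsilon^{-2/3}$. This gives $F(\epsilon)\gtrsim\epsilon^{2/3}$.

*Lower bound in (d).* Suppose that $a^mb^nx=a^{m'}b^{n'}x=x$ for two distinct pairs of exponents that agree modulo $p$. Then $y=b^nx$ satisfies $b^{n'-n}y=a^{m-m'}y$, which is impossible on a flat orbit. Hence only finitely many of the numbers $\tau(a^mb^n)$ are nonzero.

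The density of $\nu$ is therefore a trigonometric polynomial with nonnegative coefficients and constant term 1. It exceeds $1/2$ near $z=w=1$. Letting $\kappa\to0$ in (5), we find for small $\eta$

$$\int_0^\infty\frac{2F(\eta t)\,dt}{t(1+t^2)}=\int\ln\Big(1+\frac{\eta^2}{\lambda^2}\Big)d\mu\ \gtrsim\ \eta\ln(1/\eta).$$

The upper bound already proved gives $F(\eta t)\lesssim\eta t\,[\ln(1/\eta)+\ln(2+1/t)]$ for all $t>0$. So for a large constant $R$, the range $t\notin[1/R,R]$ contributes at most half of this lower bound. Since $F$ is nondecreasing, $F(R\eta)\gtrsim\eta\ln(1/\eta)$. ∎

### Examples

**Theorem 4.**

*(i) For every $R$, each case of Theorem 3 occurs, with $\Gamma$ a matrix group, in a graph whose balls of radius $R$ are those of the Husimi tree.*

*(ii) For every $0<\alpha<1/2$, some limit of spectra of finite checkerboard graphs has $F(\epsilon)\asymp\epsilon^{1-\alpha}$.*

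*(iii) There are arbitrarily large connected square graphs, not checkerboard, with no eigenvalue in $(-1,1)$.*

*Proof.* (i) Since free groups are residually finite, there is a finite group $H=\langle h_1,h_2\rangle$ whose Cayley graph has any prescribed lower bound on its girth. Let $\Gamma_0=\langle g_1,g_2\rangle$. Consider the subgroup of $\Gamma_0\times H\times\mathbb Z_2$ generated by $(g_1,h_1,1)$ and $(g_2,h_2,1)$, coloured by the last coordinate. Let $a_1,a_2$ be right multiplication by these generators.

The graph $G(a_1,a_2)$ is periodic under the elements with last coordinate 0. It has the required balls when the girth is large. The four cases arise as follows:

- (a) $\Gamma_0$ is trivial;
- (b) $\Gamma_0=\mathbb Z$, with $g_1=g_2=1$;
- (c) $\Gamma_0$ is the integer Heisenberg group, with its standard generators;
- (d) $\Gamma_0=\mathbb Z^2$, with its standard generators.

(ii) Let $n\ge8$ be a power of 2. On $\mathbb Z^2\times\{0,\dots,n-1\}$, let $T_i$ increase the last coordinate by 1 modulo $n$, and add the $i$-th unit vector when that coordinate wraps around. Colour by the parity of the last coordinate. Let $F_n$ be the integrated density of $G(T_1,T_2^3)$.

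Since $\operatorname{rk}(T_2^3-T_1^3)\le3/n$, (2) gives $|F_n-F_0|\le3/n$. Here $F_0(\epsilon)\asymp\sqrt\epsilon$ is the distribution function of $|1-z||1-z^3|$.

At Bloch phases $(z,w)$, the eigenvalues of $T_1$ and $T_2^3$ are the $n$-th roots of $z$ and of $w^3$. For $\epsilon\le n^{-2}$, (2) shows that the Bloch matrix of $(1-T_1)(1-T_2^3)$ has at most two singular values in $[0,\epsilon]$. It has none unless $|1-z||1-w^3|\le n^2\epsilon$. Therefore

$$F_n(\epsilon)\le\frac2nF_\square(n^2\epsilon)\lesssim n\epsilon\ln\frac2{n^2\epsilon}\qquad(\epsilon\le n^{-2}).$$

Mix these spectra with weights proportional to $n^{2\alpha-1}$. The terms with $n\le\epsilon^{-1/2}$ sum to $O(\epsilon^{1-\alpha})$ by the last bound. So do the remaining terms, for which $F_n\lesssim\sqrt\epsilon$. One term, with $n$ a large constant times $\epsilon^{-1/2}$, gives the matching lower bound. The mixture is a limit of finite spectra: replace $\mathbb Z^2$ by large tori and take disjoint unions.

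(iii) Let $a_1,a_2$ be right multiplication by the two generators in a large finite quotient of $\mathbb Z_3*\mathbb Z_3$. Both have order 3, so all singular values of $1+a_1$ and $1+a_2$ are at least 1. The same then holds for their product. ∎

### Conclusions

For two-colourable square loops, the suggestion of [3] is correct as a statement about existence. The loops force a Van Hove singularity however they are joined, and in the sense of negative moments no arrangement is less singular than the square lattice.

The form of the singularity in a periodic graph records how its diagonals meet. A logarithm occurs exactly when every pair of crossing diagonals has translations that generate $\mathbb Z^2$. The exponent $1/3$ of the Husimi tree cannot be exceeded unless diagonals close or run parallel. For matrix groups it is shared by every other graph in case (c), including graphs of polynomial growth.

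We have not determined the exponent in case (c) for arbitrary groups, where we prove only the bounds $1/5$ and $1/3$. We expect it always to be $1/3$.
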